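\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newcommand{\R}{\mathbf R}
\newcommand{\Z}{\mathbf Z}
\newcommand{\PP}{\mathsf P}
\newcommand{\EE}{\mathsf E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\numberwithin{equation}{section}

\begin{document}

\title[Minimizers under time-stationary forcing]{Velocities of Minimizers and Global Solutions\\ of the Randomly Forced Hamilton--Jacobi Equation\\ in an Unbounded Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the equation $\partial_tS+|\nabla S|^2/2+U(x,t)=0$ in $\R^d$, $d\ge1$, with a random potential that is stationary in time. No periodicity, homogeneity or mixing in space is assumed. For white-in-time forcing, and for bounded potentials driven by Gaussian processes, we prove that terminal velocities of minimizers are almost surely bounded, uniformly in the length $T$ of the time interval. This establishes a conjecture of Khanin, Khmelev and Sobolevski\u\i{} for such forcing in every dimension. The intended consequence of the conjecture, existence of global solutions, is proved for all bounded stationary potentials. Exponential mixing alone gives the velocity bound $O(\log\log T)$, and we show that it does not give boundedness, even on the line.
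\end{abstract}

\maketitle

\section{Introduction}

This paper asks whether a random force whose law does not change with time can accelerate action minimizers in $\R^d$ indefinitely, and whether this can prevent the existence of global solutions.

\subsection{}
The inviscid Burgers equation with potential forcing governs the gradient $u=\nabla S$ of a solution of
\begin{equation}\label{HJ}
\partial_tS+\tfrac12|\nabla S|^2+U(x,t)=0,\qquad x\in\R^d.
\end{equation}
The action of a path $\gamma\colon[s,t]\to\R^d$ is
\[
A[\gamma]=K[\gamma]-P[\gamma],\qquad K[\gamma]=\frac12\int_s^t|\dot\gamma|^2\,du,\qquad P[\gamma]=\int_s^tU(\gamma(u),u)\,du.
\]
Let $A_{s,t}(y,x)$ be the least action of a path from $(y,s)$ to $(x,t)$. Paths attaining it are called \emph{minimizers}. The viscosity solution with datum $S_0$ at time $-T$ is given by the Lax--Ole\u\i nik formula
\begin{equation}\label{LO}
S(x,t)=\min_y\bigl(S_0(y)+A_{-T,t}(y,x)\bigr).
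\end{equation}
Its gradient, where it exists, is the terminal velocity of the corresponding minimizer. When $S_0=0$ we write $S_T$ for the solution and call these minimizers \emph{free}. We denote by $V_T(x)$ the largest terminal speed of a free minimizer on $[-T,0]$ that ends at $x$.

A \emph{global solution} is a continuous function $S$ on $\R^d\times\R$ such that
\[
S(x,t)=\min_y\bigl(S(y,s)+A_{s,t}(y,x)\bigr)\quad\text{for all $x$ and all $s<t$},
\]
the minimum being attained. Given a global solution, concatenation yields a minimizer on $(-\infty,t]$ ending at any prescribed point.

We call a measurable potential \emph{bounded} if it is $C^1$ in $x$ and
\begin{equation}\label{B}
|U|\le C_0,\qquad|\nabla U|\le C_0
\end{equation}
for a nonrandom $C_0>0$. The word \emph{stationary} always refers to time shifts only.

\subsection{}
On a torus the velocities of minimizers are bounded uniformly in $T$, and the ergodic theory of \cite{EKMS,IK} starts from this fact. Khanin, Khmelev and Sobolevski\u\i{} \cite{KKS,KKS2} discovered that it fails in $\R^d$. Under \eqref{B} one has only $V_T=O(\log T)$, and suitable potentials attain this order. They conjectured \cite[Conjecture~1]{KKS} that $\sup_{T\ge1}V_T(x)$ is almost surely finite when
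\begin{equation}\label{rank}
U(x,t)=\sum_{j=1}^NU_j(x)a_j(t),
\end{equation}
where the $U_j$ are arbitrary functions satisfying \eqref{B} and $(a_j)$ is a bounded stationary process with exponentially decaying correlations. The purpose of the conjecture was to obtain global solutions.

The known constructions of global solutions in unbounded domains use spatial structure of the forcing. In \cite{HK,B13} the forcing attracts minimizers to a bounded region. In \cite{BCK,B16} it is homogeneous and shear invariant, and $d=1$. Stationary solutions of the viscous equation with homogeneous forcing are constructed in \cite{DGR} for $d=1$ and in \cite{D} for $d\le3$. See \cite{BK} for the general conjectural picture. For rough or stochastic dependence on time, H\"older estimates are given in \cite{CC,CS,Se}. These results do not control the supremum over $T$ for \eqref{rank}, where an effective Lagrangian need not even exist.

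\subsection{}
We consider two classes of Gaussian forcing.

\smallskip\noindent
(G) $U(x,t)=F(x,G(t))$, where $G(t)=\int\phi(t-s)\,dW(s)$ and $W$ is a finite-dimensional Wiener process. The functions $F$, $\nabla_xF$, $\nabla_GF$, $\nabla_G^2F$ are bounded and continuous. The matrix kernel $\phi\in L^1$ is $C^2$ outside the origin, and $\phi,s\phi',s^2\phi''\in L^2$.

\smallskip\noindent
(W) $U=\partial_t\Phi$, where $\Phi(x,t)=\sum_{j\ge1}U_j(x)W_j(t)$, the $W_j$ are independent Wiener processes, and $\sup_x\sum_j|\partial^\alpha U_j(x)|^2<\infty$ for $|\alpha|\le d+3$.

\smallskip
Class (G) contains \eqref{rank} when, for example, the $a_j$ are functions of an Ornstein--Uhlenbeck process that are bounded in $C^2$. Class (W) is the white forcing of \cite{EKMS,IK} without periodicity, and it includes smooth spatially homogeneous noise. In this class $P[\gamma]$ is defined by integration by parts (Appendix~\ref{a:white}).

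Fix $v\ge0$. Call a minimizer on $[-T,t]$ \emph{admissible} if $|\gamma(t)-\gamma(-T)|\le vT$, or if it realizes \eqref{LO} for some $v$-Lipschitz function $S_0$. Free minimizers are admissible.

\begin{thm}\label{t:bound}
Assume (G) or (W). Let $\mathcal V(x)$ be the supremum of $|\dot\gamma(t)|$ over all $T\ge1$, $t\in[0,1]$ and admissible minimizers on $[-T,t]$ with $|\gamma(t)-x|\le1$. There are $c,C>0$ such that for all $x$ and $r>0$
\[
\PP(\mathcal V(x)>r)\le\begin{cases}C\exp(-e^{cr})&\text{in case (G)},\\ C\exp(-cr^{1/3})&\text{in case (W)}.\end{cases}
\]
In particular, almost surely $\sup_{T\ge1}V_T(x)$ is locally bounded in $x$.
\end{thm}

Thus all solutions with $v$-Lipschitz initial data obey a single local Lipschitz estimate, however early they start. Global solutions require much less.

\begin{thm}\label{t:global}
Let $U$ be any bounded stationary potential, or let (W) hold. Then almost surely $S_T-S_T(0,0)$ converges locally uniformly to a global solution along some random sequence $T\to\infty$. Moreover, on an extension of the probability space there is a global solution $S$ such that the law of $(U,S)$, with $S$ taken up to an additive constant, is invariant under time shifts.
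\end{thm}

Call a stationary potential \emph{exponentially mixing} if the conditional law of its restriction to $t\ge r$, given its restriction to $t\le0$, is almost surely within $Ce^{-cr}$ of the unconditional law in total variation. This is stronger than exponential decay of correlations.

\begin{thm}\label{t:loglog}
If $U$ is bounded, stationary and exponentially mixing, then for each $x$, almost surely, $\limsup_{T\to\infty}V_T(x)/\log\log T\le C$, where $C$ depends only on $C_0$.
\end{thm}

\begin{thm}\label{t:example}
For $d=1$, and hence for every $d$, there is a potential \eqref{rank} with $N=7$, with smooth $U_j$ satisfying \eqref{B}, and with a continuous, stationary, exponentially mixing process $(a_j)$, $|a_j|\le1$, such that almost surely $\limsup_{T\to\infty}V_T(0)=\infty$.
\end{thm}

So the conjecture is true for the Gaussian classes and false in its full generality, while its intended consequence is always true. (The sign condition $U_j\ge0$ of \cite{KKS} is met by adding constants, which does not affect minimizers.)

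Theorems \ref{t:bound}--\ref{t:example} are proved in Sections \ref{s:bound}--\ref{s:example} respectively. Section~\ref{s:concl} lists the questions left open. Two technical lemmas are proved in the appendices.

Below, $c$ and $C$ are nonrandom constants that may change from line to line. We use the standard facts that minimizers exist, can be chosen measurably, and are $C^1$ solutions of the Euler--Lagrange equation, and that $A_{s,t}(y,x)$ is continuous. We write $\bar A_\tau(y,x)=\EE A_{0,\tau}(y,x)$. For a path ending at time $t$ we put $w(s)=|\gamma(t)-\gamma(t-s)|/s$.

\section{Proof of the uniform bound on velocity}\label{s:bound}

We first recall the deterministic estimate of \cite{KKS}. Assume \eqref{B}, and let $u_1,u_2$ be the mean velocities of a minimizer on the two halves of an interval. Comparison with the straight segment gives $|u_1-u_2|^2\le16C_0$. Halving repeatedly and using $|\ddot\gamma|\le C_0$ at unit scale, we get
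\begin{equation}\label{log}
|\dot\gamma(t)|\le w(s)+C\log(2+s).
\end{equation}
Each dyadic scale costs a constant here. Our aim is to make these costs summable.

For an autonomous system, one can prove conservation of energy by moving time from one part of a minimizer to another (cf.\ \cite{AAB}). We do this with the mean action $\bar A$, which is autonomous by stationarity. Two facts are needed: $A$ is close to $\bar A$, and $\bar A_\tau$ is semiconcave in $\tau$. The descent to a random minimal scale follows the pattern of large-scale regularity theory \cite{AS} and of the straightness estimates of \cite{N}.

\begin{lm}\label{l:apriori}
Assume (G) or (W). There are random variables $M(I,z)$ and $m_{i,z}$, indexed by $z\in\Z^d$, $i\in\Z$ and intervals $I$ with integer ends, with the following properties.

(a) $\EE M(I,z)\le C|I|$ and $\PP(M(I,z)>C|I|)\le e^{-|I|}$. Every path on a subinterval of $I$ that passes within distance $1$ of $z$ satisfies $|P[\gamma]|\le\frac12K[\gamma]+M(I,z)$.

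(b) $\EE\exp(cm_{i,z}^2)\le2$. Let $\gamma$ be a path of length $l$ on a subinterval of $[i,i+1]$, and let $m$ be the largest $m_{i,z}$ over the centres $z$ of the unit cubes that it visits. Then $|P[\gamma]|\le m(1+l)$. If $\gamma$ is a minimizer, the oscillation of $\dot\gamma$ obeys the same bound.

(c) For integers $n\ge1$, $\PP(|A_{0,n}(y,x)-\bar A_n(y,x)|>r)\le2e^{-cr^2/n}$.
\end{lm}

The proof is given in Appendix~\ref{a:white}. Let a minimizer on a subinterval of $I$ have duration $\tau$ and displacement $D$, and end within distance $1$ of $z$. Comparison with a straight or a constant path and part (a) give
\begin{equation}\label{kin}
K[\gamma]\le\frac{3|D|^2}{2\tau}+4M(I,z),\qquad K[\gamma]\le C\bigl(v^2\tau+M(I,z)\bigr)\ \text{ if $\gamma$ is admissible}.
\end{equation}

The next lemma assigns an energy to a displacement. Bakhtin and Dow \cite{BD} obtained differentiability of effective Lagrangians by shearing a homogeneous environment. We use their idea with a dilation of time in place of the shear, which makes homogeneity unnecessary.

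\begin{lm}\label{l:energy}
Let $y,x\in\Z^d$, let $n\ge2$ be an integer, and put $w=|x-y|/n$. There is a number $\cE=\cE_n(y,x)$ with
\begin{equation}\label{coerc}
\tfrac38w^2-C\le\cE\le C(1+w^2)
\end{equation}
such that for all integers $|h|\le n/2$
\begin{equation}\label{semi}
\bar A_{n+h}(y,x)\le\bar A_n(y,x)-h\cE+C(1+w^2)h^2/n.
\end{equation}
\end{lm}

\begin{proof}
Let $\gamma$ be a minimizer from $(y,0)$ to $(x,n)$ and put $k=\EE K[\gamma]$. By \eqref{kin}, $nw^2/2\le k\le Cn(1+w^2)$. After a change of time, the problem on $[0,\lambda n]$ becomes a problem on $[0,n]$ with kinetic action $K/\lambda$ and potential $\lambda U(x,\lambda t)$. We realize the law of this potential on the original probability space and use $\gamma$ as a test path. This gives
\[
\bar A_{\lambda n}(y,x)\le k/\lambda-p(\lambda),\qquad\text{with equality at }\lambda=1,
\]
where $p$ is as follows.

In case (W) the new potential has the law of $\sqrt\lambda\,U$, so $p(\lambda)=\sqrt\lambda\,\EE P[\gamma]$. Here $|\EE P[\gamma]|\le k/2+Cn$.

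In case (G) put $G^\lambda(t)=\int\sqrt\lambda\,\phi(\lambda(t-s))\,dW(s)$. This process has the law of $G(\lambda\,\cdot)$, so
\[
p(\lambda)=\lambda\,\EE\int_0^nF(\gamma(t),G^\lambda(t))\,dt.
\]
By the assumptions on $\phi$, the map $\lambda\mapsto G^\lambda(t)$ is $C^2$ with values in $L^2(\PP)$, uniformly in $t$. Hence $|p'|,|p''|\le Cn$ on $[1/2,2]$.

In both cases put $\cE=(k+p'(1))/n$ and apply Taylor's formula with $\lambda=1+h/n$.
\end{proof}

The hypotheses are preserved by translations, so we take $x=0$ in Theorem~\ref{t:bound}. For dyadic $L$, let $\cG_L$ be the event that
\[
|A_{s,t}(y,z)-\bar A_{t-s}(y,z)|\le L^{3/5},\qquad M([-8L,1],z)\le CL,\qquad m_{i,z}\le L^{1/10}
\]
for all integers $i$ and $s<t$ in $[-8L,1]$ and all lattice points $|y|,|z|\le L^2$. Lemma~\ref{l:apriori} and a union bound give
\begin{equation}\label{good}
\PP(\cG_L^c)\le C\exp(-cL^{1/5}).
\end{equation}
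Given $\gamma$, let $y_s$ be a lattice point nearest to $\gamma(-s)$, and put $e_L=\cE_{2L}(y_{4L},y_{2L})$.

\begin{lm}\label{l:junction}
Fix $\Lambda$. Suppose that $L$ is large in terms of $\Lambda$ and that $\cG_L$ holds. Let $\gamma$ be a minimizer on $[-4L,t]$, $t\in[0,1]$, with $|\gamma(t)|\le1$ and $K[\gamma]\le\Lambda L$. Then for $s\in\{0,L\}$
\[
|e_L-\cE_{2L-s}(y_{2L},y_s)|\le C_\Lambda L^{-1/5}.
\]
\end{lm}

\begin{proof}
Implied constants may depend on $\Lambda$. The path $\gamma$ stays in a ball of radius $O(L)$. By \eqref{kin}, a minimizer from $(y_{4L},-4L)$ to $(y_s,-s)$ also has kinetic action $O(L)$ and stays in such a ball. Both paths have length $O(\sqrt L)$ on each unit time interval. Move an endpoint of a piece of either path by $O(1)$, adding a linear function on the adjacent unit interval. This changes $K$ by $O(\sqrt L)$ and, by Lemma~\ref{l:apriori}(b), changes $P$ by $O(L^{3/5})$. Therefore
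\begin{align*}
A_{-4L,-2L}(y_{4L},y_{2L})+A_{-2L,-s}(y_{2L},y_s)&\le A[\gamma|_{[-4L,-s]}]+O(L^{3/5})\\
&\le A_{-4L,-s}(y_{4L},y_s)+O(L^{3/5}).
\end{align*}
The last kernel is at most $A_{-4L,-2L+h}(y_{4L},y_{2L})+A_{-2L+h,-s}(y_{2L},y_s)$. Replace the four kernels involving $y_{2L}$ by their means and apply \eqref{semi}. We obtain
\[
h\bigl(e_L-\cE_{2L-s}(y_{2L},y_s)\bigr)\le O(h^2/L+L^{3/5}).
\]
Now take $h=\pm\lfloor L^{4/5}\rfloor$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:bound}]
Let $\gamma$ be as in the theorem. We choose constants in the following order.

First, by \eqref{kin}, on $\cG_L$ we have $K[\gamma]\le C_1L$ whenever $T<8L$. If also $T\ge4L$, then $e_L\le C_2$ by \eqref{coerc}.

Second, by \eqref{coerc} and \eqref{kin} there is $\Lambda\ge C_1$ such that on $\cG_L$
\begin{equation}\label{impl}
\cE_{2L}(y_{2L},y_0)\le C_2+1,\quad|\gamma(t)-\gamma(0)|\le L\quad\Longrightarrow\quad K[\gamma|_{[-2L,t]}]\le\Lambda L/2.
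\end{equation}

Third, take $L_0\ge2\Lambda+2$ so large that Lemma~\ref{l:junction} applies for $L\ge L_0$ and the sum of $C_\Lambda L^{-1/5}$ over dyadic $L\ge L_0$ is at most $1$. Let $L_*\ge L_0$ be the least dyadic number such that $\cG_L$ holds for all $L\ge L_*$. By \eqref{good}, $\PP(L_*>L)\le C\exp(-cL^{1/5})$.

We claim that
\begin{equation}\label{main}
K[\gamma|_{[-\min(T,4L),\,t]}]\le\Lambda L\qquad\text{for all dyadic }L\ge L_*.
\end{equation}
Let $L_1$ be the dyadic number with $4L_1\le T<8L_1$. The claim holds for $L\ge L_1$ by the choice of $C_1$. For $L_*\le L\le L_1$ we prove it by descending induction, together with
\[
e_L\le C_2+\sum_{L<L'\le L_1}C_\Lambda(L')^{-1/5},
\]
where $L'$ is dyadic. Suppose both statements hold for $L$. Lemma~\ref{l:junction} with $s=L$ gives the bound on $e_{L/2}$. With $s=0$ it gives the first hypothesis in \eqref{impl}. The second holds because $|\gamma(t)-\gamma(0)|\le\sqrt{2\Lambda L}\le L$. This proves \eqref{main} for $L/2$.

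In case (G), apply \eqref{log} with $s=t+\min(T,4L_*)$. We have $w(s)\le C$: if $T\ge4L_*$ this follows from \eqref{main}, and otherwise from admissibility and \eqref{B}. Hence $\mathcal V(0)\le C\log L_*$.

In case (W), the length of $\gamma$ on $[-1,t]$ is at most $C\sqrt{L_*}$ by \eqref{main}. Lemma~\ref{l:apriori}(b) then gives $\mathcal V(0)\le CL_*^{3/5}$. The tail estimate for $L_*$ completes the proof.
\end{proof}

\section{Construction of global solutions}\label{s:global}

For integer $R\ge1$ and $T>2R$, let $\Lambda_{R,T}$ be the supremum of $K[\gamma|_{[-2R,t]}]$ over free minimizers on $[-T,t]$ with $|t|\le R$ and $|\gamma(t)|\le R$. In \cite{DGR,D} the mean square velocity is controlled by the mean growth rate of $S$. The following variational form of that idea needs no spatial stationarity.

\begin{lm}\label{l:moment}
Under the hypotheses of Theorem~\ref{t:global}, $\sup_T\EE\Lambda_{R,T}<\infty$ for every $R$.
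\end{lm}

\begin{proof}
In case (W), apply \eqref{main} at finitely many points of space-time.

Now let $U$ be bounded. Let a free minimizer pass through $(y,t-1)$ and end at $(x,t)$, and put $w=|x-y|$. Then
\begin{align*}
S_T(x,t)&\ge S_T(y,t-1)+w^2/2-C_0,\\
S_T(x,t+1)&\le S_T(y,t-1)+w^2/4+2C_0.
\end{align*}
Subtract these inequalities and join $x$ to the origin by straight segments. For $|x|,|t|\le R$ we get
\[
w^2\le4\bigl(S_T(x,t)-S_T(x,t+1)\bigr)+12C_0\le4\bigl(S_T(0,-R-1)-S_T(0,R+2)\bigr)+C_R.
\]
By stationarity, $\EE S_T(0,s+h)=\EE S_{T+h}(0,s)$. Also $|S_{T+h}-S_T|\le C_0h$, since this holds at time $-T$ and is preserved by \eqref{LO}. So the right-hand side has expectation bounded uniformly in $T$. Finally, $|\dot\gamma|\le w+3RC_0$ on $[-2R,t]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:global}]
For $|x|,|t|\le R$ and $-2R\le s<t$ we have
\begin{equation}\label{local}
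S_T(x,t)=\min_y\bigl(S_T(y,s)+A_{s,t}(y,x)\bigr),
\end{equation}
and the minimum is attained in the ball $|y|\le R+\sqrt{6R\Lambda_{R,T}}$.

Suppose that each $\Lambda_{R,T}$ is bounded along a sequence $T\to\infty$. Then \eqref{local} with $s=-2R$ and the continuity of $A$ show that the $S_T$ are locally equicontinuous. Every limit point of $S_T-S_T(0,0)$ again satisfies \eqref{local}, with the minimum attained, and so is a global solution.

Put $\Lambda_{R,T}=0$ for $T\le2R$. By Lemma~\ref{l:moment}, there are $c_R>0$ such that $\sum_Rc_R\Lambda_{R,T}$ has bounded expectation. By Fatou's lemma its lower limit along integers $T$ is almost surely finite. This proves the first assertion.

For the second we use Krylov--Bogoliubov averaging, as in \cite{DGR}. Represent the forcing by $\Phi(x,t)=\int_0^tU(x,s)\,ds$ and extend $S_T$ by zero for $t<-T$. Let $T$ be uniform on $[n,2n]$ and independent of the forcing. The preceding estimates show that the laws of
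\[
\bigl(\Phi,\ A,\ S_T-S_T(0,0),\ (\Lambda_{R,T})_R\bigr)
\]
are tight as $n\to\infty$, for local uniform convergence. By Skorokhod's theorem, a subsequence can be realized so as to converge almost surely. The law of $(\Phi,A)$ does not depend on $n$, so the limiting $A$ is the kernel of the limiting $\Phi$. As above, the limiting $S$ is a global solution.

A time shift by $h$ has the same effect on the law of $(\Phi,S_T)$ as replacing $T$ by $T+h$. It therefore changes that law by at most $|h|/n$ in total variation, and the limit is invariant.
\end{proof}

\section{The upper bound for mixing potentials}\label{s:loglog}

Without Lemma~\ref{l:energy}, concentration still allows us to pass from scale $L$ to scale $L^{3/4}$ at a bounded cost.

\begin{proof}[Proof of Theorem~\ref{t:loglog}]
Take $x=0$. We first show that almost surely, for all large dyadic $L$,
\begin{equation}\label{conc}
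|A_{s,t}(y,z)-\bar A_{t-s}(y,z)|\le L^{3/5}
\end{equation}
whenever $-L\le s\le t-1\le-1$ and $|y|,|z|\le L^2$.

Reveal the potential up to time $s$, and then one unit of time after another. Setting $U=0$ on $[k,k+1+\log^2L]$ changes the kernel by $O(\log^2L)$. The modified kernel is within $C_0L$ of a nonrandom number. By mixing, its conditional expectations at times $k$ and $k+1$ differ by $O(Le^{-c\log^2L})$. The initial step is treated in the same way. Thus all martingale differences are $O(\log^2L)$. By Azuma's inequality, a deviation exceeding $L^{3/5}/2$ has probability at most $2\exp(-cL^{1/5}/\log^4L)$. The minimizers concerned have speed $O(L^2)$, so the kernels are Lipschitz in $(s,t,y,z)$ with a constant polynomial in $L$. A net of polynomial size and the Borel--Cantelli lemma give \eqref{conc}.

Let $\gamma$ be a minimizer on $[-L,0]$ ending at $0$, with $w(L)\le L/2$. Let $\ell$ be the least dyadic number with $\ell\ge L^{3/4}$. Since $K[\gamma]\le L(w(L)^2/2+2C_0)$, the path stays in the ball of radius $L^2$. Divide $[-L,0]$ into intervals of length $\ell$. On one of them, say $I$, the mean velocity has modulus at most $w'=w(L)+2\sqrt{C_0}$.

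Suppose $w''=w(\ell)>w'$, and put $h=\ell(w''-w')/(w''+w')$. Replace $\gamma|_I$ by a straight segment of duration $\ell-h$, and $\gamma|_{[-\ell,0]}$ by one of duration $\ell+h$. Replace the part in between, if any, by a minimizer with the same endpoints that starts and ends $h$ units earlier. The two segments save at least $\ell(w''-w')^2/4-4C_0\ell$. By \eqref{conc}, the middle part loses at most $2L^{3/5}\le\ell$. Hence $w(\ell)\le w(L)+C$.

For a free minimizer $K[\gamma]\le2C_0T$, so $w(L)\le C$ for the dyadic $L\in(T/2,T]$. After $O(\log\log T)$ steps the scale falls below $\log T$. Until then $w=O(\log\log T)$, so the condition $w(L)\le L/2$ holds at every step. Now apply \eqref{log}.
\end{proof}

\section{Construction of an accelerating random potential}\label{s:example}

Let $d=1$. For $d>1$ it suffices to let $U$ depend on the first coordinate only.

The construction uses two kinds of travelling waves. A \emph{source} sends minimizers towards the origin with a definite speed. A \emph{layer} traps minimizers whose speed is close to that of its wave. This produces a corner in the mean action, like the corners at rational rotation numbers in Aubry--Mather theory \cite{M}, and allows noise to change the energy. As the scale decreases, the energy behaves like a nonnegative martingale, which each source restarts. We show that the largest of these martingales is likely to be large. The choice of $T$ then selects the corresponding source.

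\subsection{The potential}
Let $(\sigma_n)$ be a stationary renewal process with spacings uniform on $[10^4,2\cdot10^4]$. Attach to its points independent uniform angles $\psi_{m,n}$, $m\ge0$, and $\psi_n'$. Put $\omega_0=1$; the frequencies $\omega_1,\omega_2,\dots$ are chosen later. Let $\theta_m(t)=\omega_mt+\varphi_m(t)$, where $\varphi_m$ is continuous, is linear on each $[\sigma_n,\sigma_{n+1}]$ with increment in $[-\pi,\pi)$, and is such that $\theta_m(\sigma_n)=\psi_{m,n}\pmod{2\pi}$. Given the renewal times, these increments are independent and uniform. Also $|\dot\varphi_m|<10^{-3}$. Put
\[
z(t)=\sum_{m\ge1}10^{-3m}e^{i\theta_m(t)},\qquad b(t)=10^{-3}e^{i\psi_n'}\sin\frac{\pi(t-\sigma_n)}{\sigma_{n+1}-\sigma_n}\quad\text{on }[\sigma_n,\sigma_{n+1}].
\]
The process $a=(1,e^{i\theta_0},z,b)$ has seven real components and is continuous and stationary. On $[\sigma_n,\sigma_{n+1}]$ it depends only on these two points and their angles. The age process of $(\sigma_n)$ satisfies Doeblin's condition, so $a$ is exponentially mixing.

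Put $E_c=1/100$ and $E_0=1/18$. The potential vanishes outside disjoint intervals $B_0,B_1,\dots$, called \emph{blocks} and numbered from right to left. Between $B_{i+1}$ and $B_i$ lies the \emph{gap} $\Gamma_i=[-R_i,-r_i]$, of length $g_i\gg r_i$. On $B_0=[-1,1]$ the potential is a smooth time-independent bump with $0\le U\le U(0)=E_c$.

Every other block consists of a \emph{core} and two margins of length $10^4$. A smooth cutoff $0\le\chi\le1$, supported in the block, equals $1$ on the core and has $|\chi'|\le10^{-3}$. The potential on the block is one of
\begin{align}
U&=\chi(x)\bigl(4\cos(x-\theta_0(t))-5/2\bigr)&&\text{(a source)},\\
U&=\chi(x)\re\bigl(hz(t)e^{-ix/h}+b(t)e^{-ix/\ell}\bigr)&&\text{(a layer)}.
\end{align}
If $B_{j+1}$ is a source, we call $j$ a \emph{source index} and give the core length $2R_j$. A layer has parameters $m$, $v$, $\delta$ and $\ell\ge1$. Here $h=v/\omega_m\le1$, the ratio $\ell/h$ is an integer, and the core has length $\delta^2\ell^2$. Every such arrangement has the form \eqref{rank} and satisfies \eqref{B} with an absolute constant.

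\begin{lm}\label{l:source}
(a) A path of duration $\tau$ has action at least $-E_c\tau-l-4$, where $l$ is the total length of the parts of sources lying between its endpoints.

(b) If $j$ is a source index and $g_j/r_j$ is large, every free minimizer on $[-2R_j,0]$ that ends at $0$ visits $-R_j$.
\end{lm}

\begin{proof}
Let $\chi$ be the sum of the cutoffs of all sources. Put $y=x-\theta_0(t)$ and $\Psi=2\chi\sin y-\int_0^x\chi$. On a source, since $\chi^2\le\chi$,
\[
\Psi_t+\tfrac12\Psi_x^2+U\le\chi\,(2\cos^2y-2)+2|\dot\varphi_0|+7|\chi'|\le E_c.
\]
Elsewhere the left-hand side equals $U\le E_c$. Thus $d\Psi/dt\le\frac12\dot\gamma^2-U+E_c$ along any path, which gives (a).

By (a), a path on $[-2R_j,0]$ staying to the right of $-R_j$ has action at least $-0.02R_j-r_j-4$. Consider instead a path that follows a crest $y\in2\pi\Z$ in the core of $B_{j+1}$ until time $-R_j$, when it is within $2\pi$ of the right end of the core, and then goes straight to the origin. Its action is at most $-0.99R_j+R_j/2+Cr_j$. This proves (b).
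\end{proof}

\begin{lm}\label{l:step}
There is an absolute constant $\Theta$ with the following property. If a minimizer stays in one block during some time interval, and its velocity exceeds $\Theta$ at one instant of that interval, then its velocity varies by less than $\Theta-1$ on the interval.
\end{lm}

\begin{proof}
It suffices to bound the oscillation of $\dot\gamma$ on intervals where $\dot\gamma\ge1$. Since $\ddot\gamma$ is bounded, $B_0$ and the margins contribute a bounded amount. So assume that $\gamma$ lies in a core.

Take two disjoint time subintervals of length $p$, with mean velocities $w_1,w_2$. Translate the part of $\gamma$ between them by $\pm p$ and reconnect it by straight segments on the two subintervals. The new path stays in the core, and $K$ increases by at most $p(1\pm(w_1-w_2))$. Hence $|w_1-w_2|\le C+\Pi/p$, where $\Pi$ bounds the change of $P$ on the translated part.

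For a source take $p=2\pi$, so that $\Pi=0$. For a layer first take a multiple $p\in[1,8]$ of $2\pi h$. This translation changes $U$ by at most $p/\ell$, so the oscillation of $\dot\gamma$ over time spans up to $6\pi\ell$ is bounded. Then take $p=2\pi\ell$, for which $\Pi=0$.
\end{proof}

\subsection{Rays}
For a source index $j$, remove all blocks to the left of $\Gamma_j$ and define
\[
f_j(t)=\max_{s<t}\bigl(E_0s-A_{s,t}(-R_j,0)\bigr).
\]
Since $E_0>E_c$, Lemma~\ref{l:source}(a) shows that the maximum is attained and that $f_j(t)-E_0t$ is a bounded stationary process. Resting at the origin shows that $f_j$ is increasing. We call an optimal path a \emph{$j$-ray} to $(0,t)$.

A ray that enters a gap traverses it at constant speed. A traversal from left to right is a \emph{crossing}, and half its squared speed is its \emph{energy}. A $j$-ray traverses $\Gamma_j$ only once, since it could not return from the free half-line. Varying the starting time shows that it does so with energy $E_0$, that is, with speed $1/3$.

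Apply Lemma~\ref{l:step} to the stay in $B_i$ that precedes a crossing of $\Gamma_{i-1}$. For $i\le j$ we obtain two facts.
\begin{itemize}
\item[(R1)] Every crossing of $\Gamma_i$ has speed at most $\Theta(j-i+1)$.
\item[(R2)] The speeds of the first crossing of $\Gamma_{i-1}$ and of the crossing of $\Gamma_i$ just before it differ by at most $\Theta$.
\end{itemize}

Suppose a crossing of $\Gamma_i$ has energy $E$, and change its duration by $u$, where $|u|\le g_i^{1/3}$. Its action changes by
\begin{equation}\label{retime}
-Eu+o(1)\qquad\text{as }g_i\to\infty,
\end{equation}
uniformly for bounded $E$. Below, $g_i$ is always large in terms of $r_i$ and of an upper bound on the energies considered.

\begin{lm}\label{l:flux}
Let a $j$-ray to $(0,t)$ complete a crossing of $\Gamma_i$, $i\le j$, at time $s$ with energy $E$. Then
\begin{equation}\label{flux}
f_j(t')-f_j(t)\ge E(t'-t)-C(1+E)r_i\qquad\text{for }|t'-t|\le g_i^{1/3}/2.
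\end{equation}
If $E\ge2E_c$, then $t-s\le Cr_i$. Removing any of the blocks $B_1,\dots,B_i$ changes $f_j$ by at most $C(1+\bar E)r_i$, where $\bar E$ is the energy bound given by (R1). The constant $C$ is absolute.
\end{lm}

\begin{proof}
After time $s$ the ray has action at least $-E_c(t-s)-r_i-4$. Consider the competitor that completes the same crossing at time $s'$, goes to the origin at unit speed, and rests there until time $t'$. For $|s'-s|\le g_i^{1/3}$ and $t'\ge s'+r_i$, it gives
\[
f_j(t')-f_j(t)\ge(E-E_c)(s'-s)+E_c(t'-t)-Cr_i.
\]
For \eqref{flux} take $s'=s+t'-t-r_i$. For the second assertion take $t'=t$ and $s'=\min(s+g_i^{1/3},t-r_i)$. For the third, use the first crossing, $t'=t$ and $s'=s-r_i$. The estimate for the competitor then holds whichever of the blocks are present, so we may compare the two potentials in both directions.
\end{proof}

The next lemma says that a layer makes $f_j$ deviate from a linear function when the energy is resonant. Its proof is given in Appendix~\ref{a:layer}.

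\begin{lm}\label{l:layer}
Given $V\ge1$ and $\omega_1,\dots,\omega_{m-1}$, one can choose $\omega_m$ and $\eta>0$ as follows. For every $v\in[0.3,2V]$ and $\eps>0$ there are $\delta,c>0$, independent of the later frequencies, with this property. Let $B_i$ be a layer with parameters $m,v,\delta,\ell$. Let $\ell$ be large enough, given $R_{i-1}$ and the law of $a$, and let $g_i$ be large enough, given $\ell$. Then for each $t$, with probability at least $1-\eps$, whenever a $j$-ray to $(0,t)$, $j\ge i$, crosses $\Gamma_i$ with energy $E$ such that $|E-v^2/2|\le\eta$, we have
\[
f_j(t')-f_j(t)\ge E(t'-t)+c\ell\qquad\text{for some }t'\in[t,t+30\ell].
\]
\end{lm}

\subsection{Proof of Theorem~\ref{t:example}}
We add blocks in stages $m=1,2,\dots$, each stage lying to the left of the previous ones.

\emph{Parameters of a stage.} Let $n'$ be an upper bound for the number of earlier blocks, including $B_0$. Put $\eps=2^{-m}$ and $V=m+\Theta(n'+1)$. Take $\omega_m$ and $\eta$ from Lemma~\ref{l:layer}. Choose $J$ speeds $v\in[0.3,2V]$ so that the values $v^2/2$ form an $\eta/3$-net of $[1/20,V^2]$. For each of them take $\delta$ from Lemma~\ref{l:layer}, with $\eps/J$ in place of $\eps$, and let $c$ be the least of the resulting constants.

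The stage consists of $n+1$ sources, with $J$ layers between any two consecutive sources, one for each speed. Denote its source indices by $i_0<\dots<i_n$. The number $n$ is chosen below and depends only on $\eps,V,J,\eta,c$. Consequently all frequencies can be fixed first, for all stages, and the lengths afterwards.

We choose the lengths from right to left, together with time scales $\tau_i$, $i_0\le i\le i_n$, so that
\[
r_i\ll\tau_i\ll g_i^{1/3},\qquad\tau_i/\tau_{i-1}\in\Z,\qquad R_{i-1}\ll\ell\ \text{ if $B_i$ is a layer}.
\]
We write $o(1)$ for quantities that these choices make arbitrarily small when $n$ is fixed. By (R1), the energies in this stage are bounded in terms of $n$ and $J$.

\emph{The martingales.} Let $\mathbf t$ be uniform on $[0,\tau_{i_n})$ and independent of $a$. Let $I_i$ be the interval of the grid $\tau_i\Z$ that contains $\mathbf t$, and let $\cF_i$ be generated by $a$ and $I_i$. For a source index $j\ge i$ of this stage, let $q_i^j$ be the mean slope of $f_j$ on $I_i$. As $i$ decreases, $q_i^j$ is a martingale for $(\cF_i)$. It is nonnegative and, by \eqref{flux}, bounded in terms of $n$ and $J$.

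We claim that, with probability $1-o(1)$,
\begin{equation}\label{approx}
\text{every crossing of $\Gamma_i$ by a $j$-ray to $(0,\mathbf t)$ has energy }q_i^j+o(1).
\end{equation}
Let $\rho=o(\tau_i)$ be a nonrandom bound for the error term in \eqref{flux}. For $0\le u\le\tau_i$ put
\[
D(t,u)=f_j(t+u)-2f_j(t)+f_j(t-u)+2\rho.
\]
By \eqref{flux}, $D\ge0$ and $|f_j(t\pm u)-f_j(t)\mp Eu|\le D(t,u)+\rho$ for every crossing energy $E$ of a ray to $(0,t)$. By stationarity, $\EE D(t,u)=2\rho$. Apply this to the two parts into which $\mathbf t$ divides $I_i$, and use Markov's inequality. This proves \eqref{approx}. Together with (R2), it shows that with probability $1-o(1)$
\begin{equation}\label{steps}
q_j^j>1/20,\qquad\Bigl|\sqrt{q_{i-1}^j}-\sqrt{q_i^j}\Bigr|\le\Theta.
\end{equation}

Put $Q_k=\max\{q_{i_k}^j:j=i_k,i_{k+1},\dots,i_n\}$. We shall prove that
\begin{equation}\label{goal}
\PP(Q_k\le V^2)\le3\eps\qquad\text{for some }k\in\{1,\dots,n\}.
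\end{equation}

\emph{Nondegeneracy.} Fix $k\ge1$ and let $j$ be the least index attaining $Q_k$. It is $\cF_{i_k}$-measurable. Hence $q_i=q_i^j$, $i_k\ge i\ge i_{k-1}$, is a martingale that starts at $Q_k$ and ends at some $q'\le Q_{k-1}$. Put
\[
\Omega=\{Q_k\le V^2\},\qquad\Delta=\EE\bigl(|q'-Q_k|;\Omega\bigr).
\]
By Jensen's inequality, $\EE(|q_i-Q_k|;\Omega)\le\Delta$ for all these $i$. For each of the $J$ layers $B_i$ between $\Gamma_{i_k}$ and $\Gamma_{i_{k-1}}$, with speed $v$, put
\[
\Omega_i=\Omega\cap\{|q_i-v^2/2|\le2\eta/3\}\in\cF_i.
\]
The choice of the speeds, \eqref{steps} and Markov's inequality give
\[
\PP(\Omega)\le\sum_i\PP(\Omega_i)+3J\Delta/\eta+o(1).
\]

Regard $q_i$ and $q_{i-1}$ as functions of the value of $\mathbf t$. On $\Omega_i$, outside an event of probability $\eps/J+o(1)$, the interval $[\mathbf t,\mathbf t+30\ell]$ lies in $I_i$, and both \eqref{approx} and the conclusion of Lemma~\ref{l:layer} hold. Since $\tau_{i-1}=o(\ell)$, the integral of $|q_{i-1}-q_i|$ over this interval is then at least $c\ell/2$. Averaging over $\mathbf t$, we get
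\[
2\Delta\ge\EE\bigl(|q_{i-1}-q_i|;\Omega_i\bigr)\ge\frac c{60}\bigl(\PP(\Omega_i)-\eps/J-o(1)\bigr).
\]
Therefore, with $C_*=3J/\eta+120J/c$,
\begin{equation}\label{nondeg}
\PP(\Omega)\le\eps+C_*\Delta+o(1).
\end{equation}

\emph{A Lyapunov function.} Put $\Theta_1=(J+1)\Theta$, $\Delta_0=\eps/C_*$ and $\eps'=\Delta_0^2/(40\Theta_1^2)$. Define a $C^1$ function $Y$ on $[0,\infty)$ as follows. Let $Y(q)=q^2/2$ for $q\le(V+\Theta_1)^2$. Beyond that point let $Y''(q)=-\eps'/q$ until $Y'$ vanishes, and let $Y$ be constant afterwards. Since $\int^\infty dq/q=\infty$, the derivative does reach zero. So $Y$ is bounded and nondecreasing.

Suppose $|\sqrt{q'}-\sqrt q|\le\Theta_1$. The remainder $Y(q')-Y(q)-Y'(q)(q'-q)$ equals $(q'-q)^2/2$ if $q\le V^2$. It is always at least $-5\Theta_1^2\eps'$, because $|q'-q|\le3\Theta_1\sqrt p$ for every $p\ge\Theta_1^2$ between $q$ and $q'$. By the martingale property and \eqref{steps},
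\[
\EE Y(Q_{k-1})-\EE Y(Q_k)\ge\Delta^2/2-\Delta_0^2/8-o(1).
\]
If $\PP(\Omega)>3\eps$, then $\Delta\ge\Delta_0$ by \eqref{nondeg}, and the right-hand side is at least $\Delta_0^2/4$. Choose $n>4\Delta_0^{-2}\sup Y$. Then this cannot happen for every $k$, which proves \eqref{goal}.

\emph{Passage to free minimizers.} Take $k$ as in \eqref{goal}. Complete the stage by removing those of its blocks that lie to the right of $\Gamma_{i_k}$. By Lemma~\ref{l:flux}, this changes $Q_k$ by $o(1)$. The proof of \eqref{approx} for $\Gamma_{i_k}$ applies to the new potential as well. Hence, with probability at least $1-4\eps$, some $j$-ray to $(0,\mathbf t)$ from this stage crosses $\Gamma_{i_k}$ with speed at least $V$. By stationarity, the same holds for a $j$-ray $\xi$ to $(0,0)$. At most $n'$ blocks remain in its way, so $\dot\xi(0)\ge m$ by Lemma~\ref{l:step}.

Let $\gamma$ be a free minimizer on $[-2R_j,0]$ ending at $0$, for the final potential with all stages present. By Lemma~\ref{l:source}(b), there is a last time $t^*$ with $\gamma(t^*)=-R_j$. The ray left this point for good before time $-3g_j<-2R_j$, so $\gamma(t^*)<\xi(t^*)$. After $t^*$ both paths lie in the region where their potentials agree. If they met at a time in $(t^*,0)$, then following $\gamma$ and switching there to $\xi$ would give a minimizer, hence a $C^1$ path. Uniqueness for the Euler--Lagrange equation would then force $\gamma(t^*)=\xi(t^*)$. Thus $\gamma<\xi$ on $[t^*,0)$, and $\dot\gamma(0)\ge\dot\xi(0)\ge m$.

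We have shown that, with probability at least $1-2^{2-m}$, $V_{2R_j}(0)\ge m$ for some source index $j$ of stage $m$. The Borel--Cantelli lemma completes the proof.\qed

\section{Conclusion}\label{s:concl}

The three upper estimates use increasing amounts of information about the forcing. Stationarity bounds the velocity in mean square for each $T$, which is enough for global solutions. Mixing adds concentration and gives the almost sure bound $O(\log\log T)$. Semiconcavity of the mean action in time removes the growth altogether. The potential of Theorem~\ref{t:example} has the first two properties. It therefore has global solutions, and its large velocities occur only at exceptional random values of $T$.

Several questions remain open. We do not know whether the order $\log\log T$ is attained. The functions $U_j$ in our example have unbounded second derivatives, as the conjecture permits, and we do not know whether this can be avoided. We have treated only the quadratic Hamiltonian, while \cite{KKS} also considers other powers. Finally, Theorem~\ref{t:global} does not assert that the stationary solution is unique or is a function of the forcing.

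\appendix

\section{Proof of Lemma~\ref{l:apriori}}\label{a:white}

In case (G), parts (a) and (b) hold with $M=C_0|I|$ and a constant $m$.

In case (W), put $\Phi_i=\Phi-\Phi(\cdot,i)$. For $[s,t]\subset[i,i+1]$ the definition of $P$ is
\[
P[\gamma]=\Phi_i(\gamma(t),t)-\Phi_i(\gamma(s),s)-\int_s^t\nabla\Phi_i(\gamma(u),u)\cdot\dot\gamma(u)\,du,
\]
and it extends additively to longer intervals. The Euler--Lagrange equation reads
\[
\frac d{du}\bigl(\dot\gamma+\nabla\Phi_i(\gamma,u)\bigr)=\nabla^2\Phi_i(\gamma,u)\,\dot\gamma.
\]
Let $m_{i,z}=2\sum_{k=0}^2\sup|\nabla^k\Phi_i|$, where the suprema are over the unit cube centred at $z$ and times in $[i,i+1]$. The pathwise bounds in (b) follow from the two displays. On this cube $\Phi_i$ is a Wiener process in the Sobolev space $H^{d+3}\subset C^2$, and the trace of its covariance is bounded uniformly in $z$. Fernique's theorem and Doob's inequality give $\EE\exp(cm_{i,z}^2)\le2$.

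For (a), take $I=[1,n+1]$ and $z_0=z$, and put
\[
\mathcal Z=\sum_{z_1,\dots,z_n\in\Z^d}\ \prod_{i=1}^n\exp\bigl(cm_{i,z_i}^2-|z_i-z_{i-1}|\bigr)\ge1.
\]
Variables with different $i$ are independent, so $\EE\mathcal Z\le e^{Cn}$. Hence $M'=n+\log\mathcal Z$ satisfies the probabilistic bounds in (a).

Given a path as in (a), extend it by constants to $I$. Let $l_i$ be its length on $[i,i+1]$, and let $z_i$ maximize $m_{i,z_i}$ among the cubes visited during that time. Then $\sum|z_i-z_{i-1}|\le C(n+\sqrt{nK})$, so $\sum m_{i,z_i}^2\le C(M'+\sqrt{nK})$. Also $\sum(1+l_i)^2\le2n+4K$. By the Cauchy--Schwarz and Young inequalities,
\[
|P[\gamma]|\le\sum_im_{i,z_i}(1+l_i)\le C\bigl(M'+(M')^{1/4}K^{3/4}\bigr)\le\tfrac12K+CM'.
\]

For (c), add to the underlying white noise a function $g\in L^2(\R;\ell^2)$. This changes the action of every path on $[0,n]$ by at most $C\sqrt n\,\|g\|_2$. In case (W) this follows from the bound on $\sum_jU_j^2$, and in case (G) from $\|\phi*g\|_2\le\|\phi\|_1\|g\|_2$. It remains to use Gaussian concentration \cite[\S4.5]{Bo}: a measurable functional that is $\lambda$-Lipschitz along the Cameron--Martin space deviates from its mean by more than $r$ with probability at most $2e^{-cr^2/\lambda^2}$.\qed

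\section{Proof of Lemma~\ref{l:layer}}\label{a:layer}

By stationarity take $t=0$. Write the core as $[x_0-L,x_0]$, where $L=\delta^2\ell^2$ and $x_0$ does not depend on $\ell$. On the core $U=U^0+U^1$, where $U^0=h\re(ze^{-ix/h})$ and $U^1=\re(be^{-ix/\ell})$. We regard $U^0$ and $U^1$ as defined on the whole line. Put
\[
X(t)=h\theta_m(t),\qquad y=x-X(t),\qquad\mu=10^{-3m}h,\qquad\kappa=\sqrt\mu/\pi.
\]
Note that $\dot X=v+h\dot\varphi_m\ge1/4$.

\emph{Step 1: the moving frame.} Write $U^0=\mu\cos(y/h)+U_<+U_>$, where the last two terms collect the frequencies with index below and above $m$. Let $\Xi(x,t)$ be the primitive in $x$ of $U_</v$ with mean zero. Then $|U_>|\le\mu/999$ and $|\Xi|+|\Xi_t|\le Bh^2$, where $B$ depends only on the earlier frequencies. Put $E'=E-v^2/2-\mu$. A direct calculation gives
\begin{equation}\label{frame}
\tfrac12\dot x^2-U^0+E=\mathcal L+E'+\frac d{dt}(vx-\Xi),
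\end{equation}
where
\begin{align*}
\mathcal L&=\tfrac12\dot y^2+\mu\bigl(1-\cos(y/h)\bigr)+\mathcal R,\\
\mathcal R&=h\dot\varphi_m\dot y+\tfrac12h^2\dot\varphi_m^2+U_<\,(\dot y+h\dot\varphi_m)/v+\Xi_t-U_>.
\end{align*}
The Lagrangian $\mathcal L(y,\dot y,t)$ is $2\pi h$-periodic in $y$, and it is stationary and ergodic in $t$. We have $|\mathcal R|\le h|\dot y|+(B+1)h^2+\mu/999$. Choose $\omega_m\ge2V$ so large that for all $v\in[0.3,2V]$
\begin{equation}\label{small}
|\mathcal R|\le\tfrac1{100}\bigl(\tfrac12\dot y^2+\mu\bigr),\qquad\mu\le\kappa/100.
\end{equation}
Let $\eta$ be the minimum of $\kappa/100$ over these $v$. Then $|E-v^2/2|\le\eta$ implies $|E'|\le\kappa/50$ and $E\ge2E_c$. From now on $C$ may depend on $v$ and $\omega_1,\dots,\omega_m$, but not on $\eps$, $\delta$, $\ell$ or the later frequencies.

\emph{Step 2: trapping.} Let $\cC(s,t)$ be the infimum of $\int_s^t\mathcal L$ over paths with $|y|\le2\pi h$ throughout, both ends being free. By \eqref{small}, $|\cC(s,t)|\le\mu(t-s)/100$. Cutting paths, and joining them over a unit time interval, shows that $\cC(s,u)=\cC(s,t)+\cC(t,u)+O(1)$. Hence $\cC(s,t)=\cC(t)-\cC(s)+O(1)$ for a function $\cC(\cdot)$. By the subadditive ergodic theorem, this function has a nonrandom asymptotic slope $\bar c$ at $\pm\infty$.

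We claim that for every path there is a step function $\bar y$ with $|y-\bar y|\le2\pi h$, whose total variation $D$ satisfies
\begin{equation}\label{trap}
\int_s^t\mathcal L\ge\cC(s,t)+\kappa D.
\end{equation}
Call the intervals $|y-2\pi hk|\le h$, $k\in\Z$, \emph{wells}. A \emph{hop} is a passage from one well to a neighbouring one that meets no well in between. By \eqref{small}, a hop of duration $\lambda$ has action at least $9h^2/\lambda+0.44\mu\lambda$. Replace it by uniform motion back across the well that it leaves, and translate the rest of the path by one period. The new piece has action at most $3h^2/\lambda+0.17\mu\lambda$. The saving is at least $2h\sqrt\mu=2\pi h\kappa$. After all hops are removed, the path stays within $2\pi h$ of the centre of one well. This proves \eqref{trap}, with $\bar y\in2\pi h\Z$ jumping once at each hop.

\emph{Step 3: the good event.} Put $t_*=-L/v$ and
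\[
Z(t)=\int_0^tb\,e^{-iX/\ell}\,du,\qquad Z_*=Z(0)-Z(t_*),\qquad N(t)=\re\bigl(Z_*e^{-i(x_0-X(t))/\ell}\bigr).
\]
For large $\ell$ we have $r_i\le2L$. By Lemma~\ref{l:flux}, the crossing under consideration ends at a time $s\ge-C_1L$, with an absolute $C_1\ge4$.

Condition on the renewal times and on $X$. The increments of $Z$ over the renewal intervals are then independent and rotation invariant. For large $\ell$ their moduli lie between two positive absolute constants. Kolmogorov's inequality, the central limit theorem and the uniform distribution of $\arg Z_*$ give a constant $\Lambda=\Lambda(\eps,v)$ such that for every $\delta$ and all large $\ell$, with probability at least $1-\eps/2$,
\begin{equation}\label{Z}
\sup_{[-C_1L,\,30\ell]}|Z|\le\Lambda\delta\ell,\qquad|Z_*|-N(0)\ge\delta\ell/\Lambda.
\end{equation}
In particular $|N'|\le C\Lambda\delta$. We take $\delta$ small in terms of $\Lambda$, $\eps$, $\kappa$ and the constants $C$. From here on $o(1)$ refers to $\ell\to\infty$.

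With probability at least $1-\eps/2$ the following two statements also hold.
\begin{itemize}
\item[(i)] $|X(0)-X(t_*)-L|\le\ell$.
\item[(ii)] For $u_0\in\{0,t_*\}$, the increments of $Z(t)$, $\varphi_m(t)$ and $\cC(t)-\bar ct$ between $u_0$ and $u_0+u$ are $o(1)(|u|+\ell)$, uniformly in $u\in\R$.
\end{itemize}
Statement (i) follows from Chebyshev's inequality, since the variance is at most $C\delta^2\ell^2$. For $Z$ and $\varphi_m$, statement (ii) follows from Kolmogorov's inequality on dyadic ranges. For $\cC$ it follows from the ergodic theorem and stationarity, because $t_*$ is not random. We work on the event where \eqref{Z}, (i) and (ii) hold.

Define $s(t)$ by $X(t)-X(s(t))=L$. By (i) and (ii), $|s(t)-t_*|\le C(|t|+\ell)$ and $s(t)=s(0)+t+o(1)(|t|+\ell)$. Hence, uniformly in the energies considered,
\begin{equation}\label{H}
H(t):=vL+\cC(s(t),t)+E'\,(t-s(t))=H(0)+o(1)(|t|+\ell).
\end{equation}

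\emph{Step 4: a lower bound for the ray.} Let $t_1\le0$ be the first time after $s$ at which the ray $\xi$ reaches $x_0$. Let $s_1$ be the last earlier time at which it is at $x_0-L$. Apply Step~2 on $[s_1,t_1]$. Since $y(t_1)-y(s_1)=X(s_1)-X(s(t_1))$, we have $|s_1-s(t_1)|\le4D+C$. So \eqref{frame} and \eqref{trap} give
\[
\int_{s_1}^{t_1}\bigl(\tfrac12\dot\xi^2-U^0+E\bigr)\,dt\ge H(t_1)+\kappa D/2-C.
\]

Next, $\int U^1dt=\re\int e^{-iy/\ell}\,dZ$. Replacing $y$ by $\bar y$ changes this by at most $CL/\ell=C\delta^2\ell$. Summation by parts, \eqref{Z} and (ii) then give
\begin{equation}\label{noise}
\Bigl|\int_{s_1}^{t_1}U^1\,dt-N(t_1)\Bigr|\le C\delta^2\ell+C\Lambda\delta D+o(1)(|t_1|+\ell+D).
\end{equation}
For small $\delta$, the terms containing $D$ are absorbed by $\kappa D/2$.

On $[s,s_1]$ and $[t_1,0]$ we use Lemma~\ref{l:source}(a). There the action plus $E$ times the duration is at least $E_c|t_1|-o(\ell)$ in total. Since $|N'|\le E_c/2$ for small $\delta$, we conclude from \eqref{H} that
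\begin{equation}\label{lower}
A[\xi|_{[s,0]}]+E|s|\ge H(0)-N(0)-C\delta^2\ell-o(\ell).
\end{equation}

\emph{Step 5: a competitor.} Since $\dot X\ge1/4$, there is $t_2\in[0,26\ell]$ with $N(t_2)=|Z_*|$. Take a path attaining $\cC(s(t_2),t_2)$ to within $1$, and translate it by a multiple of $2\pi h$ so that $y=x_0-X(t_2)+O(h)$ throughout. Its endpoints are within $O(h)$ of the ends of the core, and it spends time $O(1)$ outside the core. Estimate \eqref{noise} applies to it with $D=0$.

Prolong this path at unit speed, backwards to $-r_i$ and forwards to the origin. The added duration and action are $o(\ell)$. We obtain a path $\zeta$ from $(-r_i,s')$ to $(0,t')$, where $0\le t'\le30\ell$ and $|s'-s|\le CL$, such that
\begin{equation}\label{upper}
A[\zeta]+E(t'-s')\le H(0)-|Z_*|+C\delta^2\ell+o(\ell).
\end{equation}
Follow $\xi$ up to its crossing of $\Gamma_i$, complete that crossing at time $s'$, and continue along $\zeta$. By \eqref{retime}, \eqref{Z}, \eqref{lower} and \eqref{upper},
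\[
f_j(t')-f_j(0)-Et'\ge\delta\ell/\Lambda-C\delta^2\ell-o(\ell)\ge\frac{\delta\ell}{2\Lambda}
\]
for small $\delta$ and large $\ell$. This proves the lemma with $c=\delta/(2\Lambda)$.\qed

\begin{thebibliography}{EKMS00}

\bibitem[AAB89]{AAB} L.~Ambrosio, O.~Ascenzi, and G.~Buttazzo, \emph{Lipschitz regularity for minimizers of integral functionals with highly discontinuous integrands}, J. Math. Anal. Appl. \textbf{142} (1989), 301--316.

\bibitem[AS16]{AS} S.~Armstrong and C.~Smart, \emph{Quantitative stochastic homogenization of convex integral functionals}, Ann. Sci. \'Ec. Norm. Sup\'er. \textbf{49} (2016), 423--481.

\bibitem[Bak13]{B13} Yu.~Bakhtin, \emph{The Burgers equation with Poisson random forcing}, Ann. Probab. \textbf{41} (2013); arXiv:1109.5668.

\bibitem[Bak16]{B16} Yu.~Bakhtin, \emph{Inviscid Burgers equation with random kick forcing in noncompact setting}, Electron. J. Probab. \textbf{21} (2016); arXiv:1406.5660.

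\bibitem[BCK14]{BCK} Yu.~Bakhtin, E.~Cator, and K.~Khanin, \emph{Space-time stationary solutions for the Burgers equation}, J. Amer. Math. Soc. \textbf{27} (2014), 193--238.

\bibitem[BD23]{BD} Yu.~Bakhtin and D.~Dow, \emph{Differentiability of the effective Lagrangian for Hamilton--Jacobi--Bellman equations in dynamic random environments}, arXiv:2305.17276.

\bibitem[BK18]{BK} Yu.~Bakhtin and K.~Khanin, \emph{On global solutions of the random Hamilton--Jacobi equations and the KPZ problem}, Nonlinearity \textbf{31} (2018); arXiv:1708.02134.

\bibitem[Bog98]{Bo} V.~I.~Bogachev, \emph{Gaussian measures}, Amer. Math. Soc., Providence, RI, 1998.

\bibitem[CC09]{CC} P.~Cannarsa and P.~Cardaliaguet, \emph{H\"older estimates in space-time for viscosity solutions of Hamilton--Jacobi equations}, arXiv:0903.5197.

\bibitem[CS20]{CS} P.~Cardaliaguet and B.~Seeger, \emph{H\"older regularity of Hamilton--Jacobi equations with stochastic forcing}, arXiv:2010.12855.

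\bibitem[Dun20]{D} A.~Dunlap, \emph{Existence of stationary stochastic Burgers evolutions on $\R^2$ and $\R^3$}, Nonlinearity \textbf{33} (2020); arXiv:1910.12305.

\bibitem[DGR21]{DGR} A.~Dunlap, C.~Graham, and L.~Ryzhik, \emph{Stationary solutions to the stochastic Burgers equation on the line}, Comm. Math. Phys. \textbf{382} (2021); arXiv:1910.07464.

\bibitem[EKMS00]{EKMS} W.~E, K.~Khanin, A.~Mazel, and Ya.~Sinai, \emph{Invariant measures for Burgers equation with stochastic forcing}, Ann. of Math. (2) \textbf{151} (2000), 877--960.

\bibitem[HK03]{HK} V.~H.~Hoang and K.~Khanin, \emph{Random Burgers equation and Lagrangian systems in non-compact domains}, Nonlinearity \textbf{16} (2003), 819--842.

\bibitem[IK03]{IK} R.~Iturriaga and K.~Khanin, \emph{Burgers turbulence and random Lagrangian systems}, Comm. Math. Phys. \textbf{232} (2003), 377--428.

\bibitem[KKS05a]{KKS} K.~Khanin, D.~Khmelev, and A.~Sobolevski\u\i, \emph{A blow-up phenomenon in the Hamilton--Jacobi equation in an unbounded domain}, Idempotent mathematics and mathematical physics, Contemp. Math., vol.~377, Amer. Math. Soc., 2005.

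\bibitem[KKS05b]{KKS2} K.~Khanin, D.~Khmelev, and A.~Sobolevski\u\i, \emph{On the velocities of Lagrangian minimizers}, Mosc. Math. J. \textbf{5} (2005), 157--169.

\bibitem[Mat90]{M} J.~Mather, \emph{Differentiability of the minimal average action as a function of the rotation number}, Bol. Soc. Brasil. Mat. \textbf{21} (1990), 59--70.

\bibitem[New95]{N} C.~Newman, \emph{A surface view of first-passage percolation}, Proceedings of the International Congress of Mathematicians (Z\"urich, 1994), Birkh\"auser, 1995, 1017--1023.

\bibitem[See19]{Se} B.~Seeger, \emph{Homogenization of a stochastically forced Hamilton--Jacobi equation}, arXiv:1911.08377.

\end{thebibliography}

\end{document}
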